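# Low Rank and Sparse Matrix Recovery in a Cube-Root Number of Reweighted Least Squares Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Lin and Yan extended Iteratively Reweighted Least Squares (IRLS) to objectives that mix Schatten-$p$ and $\ell_{2,q}$ terms. They proved that for $p,q\ge1$ its limit points minimize a smoothed objective. Their theorem gives no rate and keeps the smoothing away from zero. This work presents an IRLS method with two-sided weights and momentum, and bounds its number of least squares steps on every instance of the unsmoothed convex problem. Let $N$ be the total number of singular values in the objective and let $p_0$ be its smallest exponent. If $p_0>1$, accuracy $\epsilon$ is reached in $O(N^{(2-p_0)/(2+p_0)}\log (2N)\log(1/\epsilon))$ steps. If $p_0=1$, then $\tilde O(N^{1/3}\epsilon^{-2/3})$ steps suffice. Neither bound involves a condition number or a recovery assumption. To our knowledge, these bounds were available only for vector norms, while the general bounds for the nuclear norm grow like $\sqrt N$.

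## I. Introduction

Many models in computer vision and machine learning look for a matrix that has low rank and fits the data up to a sparse error. Their convex versions take the form

$$\min_x\ \mathcal J(x)=\sum_{i=1}^m\frac1{p_i}\|\mathcal A_i(x)+B_i\|_{p_i}^{p_i},\qquad 1\le p_i\le2. \tag{1}$$

Here $\mathcal A_i$ is a linear map into $\mathbb R^{m_i\times n_i}$, and $\|\cdot\|_p$ is the Schatten-$p$ norm. Blocks of size $1\times1$ give $\ell_p$ terms, and single columns give $\ell_{2,q}$ terms. Positive coefficients and affine constraints can be absorbed into $\mathcal A_i$ and $B_i$. Two standard instances are Robust Principal Component Analysis (RPCA) [2] and Low-Rank Representation (LRR) [3]:

$$\text{RPCA:}\quad\min_Z\ \|Z\|_*+\lambda\sum_{ij}|X_{ij}-Z_{ij}|, \tag{2}$$

$$\text{LRR:}\quad\min_Z\ \|Z\|_p^p+\lambda\sum_{j=1}^n\|(XZ-X)_j\|_2^q, \tag{3}$$

where the data matrix $X$ has $n$ columns.

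We ask how many weighted least squares problems must be solved to minimize (1). Put

$$N=\sum_i\min\{m_i,n_i\},\qquad p_0=\min_ip_i,\qquad \mathcal J^*=\min\mathcal J .$$

Given a starting point $x_0$, we call $x$ *$\epsilon$-accurate* if $\mathcal J(x)-\mathcal J^*\le\epsilon\mathcal J(x_0)$. The notation $\tilde O$ hides powers of $\log(N/\epsilon)$.

### A. Related Works

Lu, Lin and Yan [1] smooth both terms of (3) with a parameter $\mu>0$ and alternate between a least squares step and a weight update. Their main theorem states that every limit point is stationary for the smoothed problem, and hence optimal for it when $p,q\ge1$. They observe linear convergence in experiments and leave the rate open.

Later analyses of IRLS provide rates in restricted settings. Beck [4] obtains a sublinear rate for smoothed sums of Euclidean norms, with constants that depend on the smoothing and the data. Under a null space property, IRLS for $\ell_1$ minimization converges linearly, both locally [5] and globally [6]. Kümmerle, Masak and Stöger [7] recently proved a global linear rate for a single nuclear norm, again under a null space property. They also proved a dimension-free local rate for the harmonic mean weights of [8]. These linear rates concern exact recovery and do not apply to an arbitrary instance of (1).

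For arbitrary instances with all $p_i=1$, Nesterov's smoothing [9] uses $O(\sqrt N/\epsilon)$ least squares projections. Interior point methods [10] use $O(\sqrt N\log(N/\epsilon))$ weighted ones.

For vector norms the factor $\sqrt N$ has been improved. The exponent $1/3$ appeared for network flows in [11] and for sums of Euclidean norms in [12]. Ene and Vladu [13] obtained $\tilde O(N^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ steps for $\ell_1$ and $\ell_\infty$ regression. Adil, Kyng, Peng and Sachdeva [14] obtained the exponent $(2-p)/(2+p)$ for high accuracy $\ell_p$ regression with $1<p<2$. The works closest to ours in method are [15], [16], which reach bounds of this kind by accelerating proximal steps. These analyses use the stability of scalar weights under small changes of the iterate. That property fails for matrices because singular vectors rotate, as we show in Section IV.

### B. Contributions

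- We give an IRLS method for (1) that converges globally and linearly to the unsmoothed optimum whenever $p_0>1$. It halves a certified error bound every $O(N^{(2-p_0)/(2+p_0)})$ steps, up to one factor of $\log(2N)$.
- For $p_0=1$, which includes RPCA and standard LRR, we prove the bound $\tilde O(N^{1/3}\epsilon^{-2/3})$. Thus the exponents known for vector regression hold for any mixture of low rank and sparse terms.
- We replace stability of the weights by stability of the curvature along a single line. The latter follows from a theorem of Heinävaara [17] and does not deteriorate with the matrix size.

Our results concern the convex range of the theorem in [1] and a modified iteration. We count least squares steps in exact arithmetic and discuss their cost separately.

## II. Smoothed Low Rank Representation

Problem (3) is the instance of (1) with one block $p^{1/p}Z$ and $n$ blocks $(\lambda q)^{1/q}(XZ-X)_j$, so $N=2n$. We describe the smoothing for (1), which keeps the notation short. We assume that all $p_i>1$. Theorem 2 will reduce the case $p_0=1$ to this one.

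Let $\mathbb E$ be the space of tuples $Y=(Y_1,\dots,Y_m)$ of blocks, with the Frobenius inner product. Write $R(x)=\mathcal A(x)+B\in\mathbb E$. Let $s_i=p_i/(p_i-1)\ge2$, and fix a number $\bar s\ge\max_is_i$. Define

$$f(Y)=\sum_i\frac1{s_i}\|Y_i\|_{s_i}^{s_i},\qquad h(Y)=\sum_i\|Y_i\|_{s_i}^{s_i},\qquad L(x,Y)=f(Y)-\langle R(x),Y\rangle .$$

By duality of Schatten norms, $\min_YL(x,Y)=-\mathcal J(x)$. The unique minimizer $U(x)$ satisfies $\nabla f(U(x))=R(x)$ and $\nabla\mathcal J(x)=\mathcal A^*U(x)$.

On $\mathcal K=\ker\mathcal A^*$ the value $L(x,Y)$ does not depend on $x$, and we denote it by $F(Y)$. Let $x^*$ minimize $\mathcal J$. Then $Y^*=U(x^*)$ lies in $\mathcal K$ and minimizes $F$ there, with $F(Y^*)=-\mathcal J^*$. Hence, for $Y\in\mathcal K$, the computable gap

$$\mathcal J(x)+F(Y)=\big(\mathcal J(x)-\mathcal J^*\big)+\big(F(Y)-F(Y^*)\big) \tag{4}$$

is a sum of two nonnegative errors.

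Given $\tau>0$, let $\mathcal D$ multiply block $i$ by $s_i^2\tau^{-2/s_i}$. A norm without a subscript always means $\|Y\|^2=\langle Y,\mathcal DY\rangle$. For a center $V\in\mathcal K$ and $\mu\ge\tau$, set

$$\Psi_\mu(x,Y)=L(x,Y)+\frac\mu2\|Y-V\|^2,\qquad \mathcal J(x,\mu)=-\min_{Y\in\mathbb E}\Psi_\mu(x,Y).$$

The dual of the smoothed problem $\min_x\mathcal J(x,\mu)$ is

$$\min_{Y\in\mathcal K}\ \Phi_\mu(Y)=F(Y)+\frac\mu2\|Y-V\|^2. \tag{5}$$

This smoothing has two useful features. First, $\mathcal J(\cdot,\mu)$ is convex with a Lipschitz gradient. Second, if $V=Y^*$, then $x^*$ minimizes $\mathcal J(\cdot,\mu)$ for every $\mu$. The bias can therefore be reduced by moving $V$ as well as by decreasing $\mu$. Our algorithm does both.

## III. IRLS Algorithm

We begin with the weights. The function $f$ is $C^2$. A self-adjoint operator $\mathcal Q(Y)$ is called *$\kappa$-admissible* if

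$$\nabla^2f(Y)\preceq\mathcal Q(Y)\preceq\kappa\nabla^2f(Y).$$

We use two choices.

*Hessian weights* take $\mathcal Q=\nabla^2f$ and $\kappa=1$. They are explicit. Consider a block with exponent $s$ and singular values $\sigma_a$, padded with zeros. In its singular vector basis, the Hessian has the eigenvalues

$$\frac{\sigma_a^{s-1}-\sigma_b^{s-1}}{\sigma_a-\sigma_b},\qquad\frac{\sigma_a^{s-1}+\sigma_b^{s-1}}{\sigma_a+\sigma_b}$$

on the symmetric and antisymmetric combinations of the entries $(a,b)$ and $(b,a)$. Quotients are extended by continuity. For an entry outside the square part, one of the two singular values is zero and the two expressions agree. This is the usual formula for spectral functions [23], applied to the symmetric dilation.

*Harmonic mean weights* act on block $i$ by

$$\Delta\mapsto(s_i-1)\left[(GG^T)^{1-p_i/2}\Delta+\Delta(G^TG)^{1-p_i/2}\right],\qquad G=(\nabla f(Y))_i,$$

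where a zeroth power is the identity. Up to a constant, the inverse is the harmonic mean [8] of the unsmoothed weight $(G^TG)^{p_i/2-1}$ of [1] and its left counterpart. Put $w=\max\{\sigma_a,\sigma_b\}^{s-2}$. The Hessian eigenvalues above lie in $[w/2,(s-1)w]$. The present operator has the same eigenvectors, with eigenvalues in $[(s-1)w,2(s-1)w]$. So $\kappa=4(\bar s-1)$ is valid.

Now fix $Y,V\in\mathcal K$ and a smoothing level $\nu\ge\tau$. Put

$$\mathcal H=\mathcal Q(Y)+\nu\mathcal D,\qquad C=\nabla f(Y)+\nu\mathcal D(Y-V).$$

One *least squares step* computes

$$x\in\arg\min_{x'}\ \big\langle R(x')-C,\ \mathcal H^{-1}(R(x')-C)\big\rangle, \tag{6}$$

and sets

$$\Delta=\mathcal H^{-1}(R(x)-C),\qquad\eta=\sqrt{\langle\Delta,\mathcal H\Delta\rangle/\nu}. \tag{7}$$

The normal equations of (6) say that $\Delta\in\mathcal K$. For a scalar block, the weight is $((s_i-1)|G|^{2-p_i}+\nu s_i^2\tau^{-2/s_i})^{-1}$, a smoothed form of the classical IRLS weight.

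Algorithm 1 reduces the gap (4) from $\Gamma$ to $\gamma$. Let $K=2$ if its dual input is $Y_0=0$, and $K=\bar s2^{\bar s-1}$ otherwise. The parameters are

$$M=\frac{16K\Gamma}\gamma,\qquad\frac1\alpha=\max\left\{\sqrt{8M},\ \left((2\bar s^2)^{\bar s}M^2N^{\bar s-2}\right)^{\frac1{3\bar s-2}}\right\},\qquad\tau=\frac{\alpha\gamma}{16},\qquad\rho=\frac1{1-\alpha}. \tag{8}$$

Let $T$ be the least integer with $\rho^T\ge16\Gamma/\gamma$, and let $\mu_0=\tau\rho^T$. Then

$$\alpha\le\tfrac12,\qquad\alpha\Gamma\le\mu_0\le2\alpha\Gamma,\qquad T\le1+\alpha^{-1}\log(16\Gamma/\gamma). \tag{9}$$

---

**Algorithm 1: Solving (1) by accelerated IRLS**

**Input:** $x_0$, $Y_0\in\mathcal K$, $\Gamma\ge\mathcal J(x_0)+F(Y_0)$, and $0<\gamma\le\Gamma$.

**Initialize:** the parameters above, and $Y_{-1}=Y_0$.

**for** $t=1,\dots,T$ **do**

1. Set $\mu_t=\mu_{t-1}/\rho$ and $V=V_t=Y_{t-1}+(Y_{t-1}-Y_{t-2})/\rho$.
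2. Set $Y=V$ and $\nu=2^{k_t}\mu_t$, where $k_t\ge0$ is the least integer that makes $\nu\ge\mathcal J(x_0)+F(V)$.
3. Repeatedly compute $x,\Delta,\eta$ by (6) and (7), and act as follows.
   - If $\nu=\mu_t$ and $\eta\le1/(6\kappa T)$, go to Step 4.
   - If $\nu>\mu_t$ and $\eta\le1/(6\kappa)$, halve $\nu$.
   - Otherwise replace $Y$ by $Y+\min\{1/3,1/\eta\}\Delta$.
4. Set $Y_t=Y$ and $x_t=(1-\alpha)x_{t-1}+\alpha x$.

**end for**

**Output:** $x_T,Y_T$.

---

The smoothing decreases geometrically to $\mu_T=\tau$, as in the implementation of [1]. The outer loop is an accelerated proximal point method [18], [19]. Fixing its parameters in advance and bounding only the total inner work is an idea of Kovalev and Gasnikov [20]. The halving of $\nu$ follows Marteau-Ferey, Bach and Rudi [21].

For LRR, let $X=U_X\Sigma V_X^T$ be a thin SVD of rank $r$. Projecting $Z$ onto the range of $V_X$ does not increase (3), so one may work with $Z=V_XW$, where $W\in\mathbb R^{r\times n}$. An element of $\mathcal K$ is then determined by its $n$ column blocks. The linear system for $\Delta$ has $n$ diagonal blocks of size $r$, plus a correction of rank at most $r^2$ from the Schatten term. The Woodbury formula solves it in $O(nr^4+r^6)$ operations. This is within the $O(n^3)$ cost stated in [1] when $r\le\sqrt n$, and exceeds it for larger ranks.

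## IV. Algorithmic Analysis

We first state four lemmas and then the convergence theorems. The proofs are in the Appendix. The key fact is that a plane in a Schatten class is isometric to a plane in a function space.

**Fact (Heinävaara [17]).** *Let $s\ge1$, and let $A,A'$ be Hermitian matrices of the same size. There are a measure space and real functions $u,v\in L_s$ such that $\|aA+bA'\|_s=\|au+bv\|_{L_s}$ for all $a,b\in\mathbb R$.*

It gives the following control of curvature along a line.

**Lemma 1.** *Let $s\ge2$, let $Y,\Delta$ be real matrices of the same size, and put $\varphi(z)=\|Y+z\Delta\|_s^s/s$. Then*

$$\varphi''(z)\le3\varphi''(z')+(s\|\Delta\|_s)^s\qquad\text{for all }z,z'\in[0,1].$$

As a result, each least squares step either makes progress or certifies that the smoothed problem is nearly solved.

**Lemma 2.** *Let $x,\Delta,\eta$ be given by (6) and (7), and let $\theta=\min\{1/3,1/\eta\}$. Then*

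$$\Phi_\nu(Y+\theta\Delta)\le\Phi_\nu(Y)-\tfrac12\nu\theta\eta^2. \tag{10}$$

*If $\eta\le1/(6\kappa)$, then also*

$$\min_{U\in\mathbb E}\Psi_\nu(x,U)\ge\Phi_\nu(Y)-\tfrac32\kappa\nu\eta^2. \tag{11}$$

The inner work is controlled by the distance $d_t=\|Y_t-V_t\|$ between the prediction and the new iterate.

**Lemma 3.** *Step 3 of Algorithm 1 terminates. With an absolute implied constant, its number of least squares steps is*

$$O\big(\kappa^2[(k_t+d_t+1)(d_t+1)+\log(\kappa T)]\big).$$

The next lemma explains the choice of $\alpha$.

**Lemma 4.** *For every $x$ and every $Y\in\mathcal K$,*

$$h(U(x)-Y)\le\bar s2^{\bar s-1}\big(\mathcal J(x)+F(Y)\big). \tag{12}$$

*With the parameters (8), every $x$ satisfies*

$$\alpha^3\|U(x)-Y_0\|^2\le\max\left\{1,\frac{\mathcal J(x)+F(Y_0)}\Gamma\right\}. \tag{13}$$

These lemmas lead to our convergence results.

**Theorem 1.** *For any $\kappa$-admissible weights, the iterates of Algorithm 1 obey the following bounds:*

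1. $F(Y_t)-F(Y^*)\le8\Gamma$ *for all $t$;*
2. $\sum_{t=1}^Td_t^2\le8/\alpha$;
3. $\mathcal J(x_T)+F(Y_T)\le\gamma$.

**Theorem 2.** *Consider any instance of (1), any $x_0$ with $\mathcal J(x_0)>0$, and $0<\epsilon\le1/2$.*

*(a) Suppose $p_0>1$, and take $\bar s=p_0/(p_0-1)$. Run Algorithm 1 with Hessian or harmonic mean weights, $Y_0=0$, $\Gamma=\mathcal J(x_0)$ and $\gamma=\Gamma/2$. Restart it repeatedly from its output, halving $\Gamma$ and $\gamma$. An $\epsilon$-accurate point is obtained within*

$$c(p_0)\,N^{\frac{2-p_0}{2+p_0}}\log(2N)\log(1/\epsilon)$$

*least squares steps, where $c(p_0)$ depends only on $p_0$. The residuals $R(x)$ of the successive outputs converge linearly to $R(x^*)$.*

*(b) Suppose only that $p_0\ge1$. Rescale the objective so that $\mathcal J(x_0)=1/2$. Put $\vartheta=\epsilon/(8\log(3N))$, and replace each $p_i$ by $\max\{p_i,1+\vartheta\}$. Run Algorithm 1 once with Hessian weights, $\bar s=1+1/\vartheta$, $Y_0=0$, $\Gamma=1/2$ and $\gamma=\epsilon/8$. Its output is $\epsilon$-accurate for the original problem, and it uses at most*

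$$c\,N^{1/3}\epsilon^{-2/3}\log^{2/3}(2N)\log(1/\epsilon)\log(N/\epsilon)$$

*least squares steps, where $c$ is an absolute constant.*

For LRR with $1<p,q\le2$, part (a) gives linear convergence of $Z$ to the minimizer of (3), for every $X$ and $\lambda$. For the nuclear norm models, the dependence on the starting point can be removed.

**Corollary 1.** *Suppose all $p_i=1$ and $0<\epsilon\le1/2$. A point with $\mathcal J(x)\le(1+\epsilon)\mathcal J^*$ can be computed in $O(N^{1/3}\epsilon^{-2/3}\log^{8/3}(N/\epsilon))$ least squares steps. For standard LRR this is $\tilde O(n^{1/3}\epsilon^{-2/3})$.*

We now explain why the vector analyses do not carry over directly. For the scalar function $|y|^s/s$, a move of length $\delta$ changes the second derivative by at most a constant factor plus $O_s(\delta^{s-2})$. For matrices, take $s>2$ and

$$Y=e_1e_1^T,\qquad Y'=uu^T,\qquad u=(\cos\delta,\sin\delta)^T,\qquad\Xi=e_2e_2^T.$$

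Then $\|Y-Y'\|_F=\sqrt2|\sin\delta|$, while

$$\langle\Xi,\nabla^2f(Y)\Xi\rangle=0,\qquad\langle\Xi,\nabla^2f(Y')\Xi\rangle=(s-1)\sin^4\delta+2\sin^2\delta\cos^2\delta\ge\sin^2\delta .$$

So the scalar estimate fails for every $s>4$, that is, for $p<4/3$, and the failure grows as $p\to1$. Lemma 1 avoids this obstruction because it compares the two Hessians only in the direction of the move. Curvature conditions along lines were used for logistic regression by Bach [22]. Lemmas 2 and 3 show that no more is needed here.

## V. Conclusions and Future Work

The theorem of [1] identifies the limit points of IRLS for a smoothed low rank and sparse problem. In the convex range, we have obtained an explicit iteration bound for the unsmoothed problem. The bound is independent of the data, and its exponent in the dimension is at most $1/3$.

Three questions remain. We do not know whether the same bound can be reached with the cheaper one-sided weights of [1]. For $p_0=1$, interior point methods still need fewer steps when $\epsilon$ is below about $N^{-1/4}$. Finally, our proof relies on duality and gives no result for exponents below one.

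## Appendix

### A. Proof of Lemma 1

**Proof.** The linear map

$$Y\mapsto2^{-1/s}\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}$$

preserves the Schatten-$s$ norm and has symmetric values. By the Fact, there are real $u,v\in L_s$ with $\varphi(z)=\frac1s\int|u+zv|^s$ and $\int|v|^s=\|\Delta\|_s^s$. Hölder's inequality and dominated convergence give

$$\varphi''(z)=(s-1)\int|u+zv|^{s-2}v^2 .$$

For $a,b\ge0$ we have

$$(a+b)^{s-2}\le3a^{s-2}+(sb)^{s-2}.$$

Indeed, if $(s-1)b\le a$, the left side is at most $(1+\frac1{s-1})^{s-2}a^{s-2}\le3a^{s-2}$. Otherwise $a+b\le sb$.

Take $a=|u+z'v|$ and $b=|v|$, so that $|u+zv|\le a+b$. Multiplying by $(s-1)v^2$ and integrating proves the lemma. ∎

### B. Proof of Lemma 2

**Proof.** Write $\Psi=\Psi_\nu(x,\cdot)$ and $\|\Xi\|_{\mathcal H}^2=\langle\Xi,\mathcal H\Xi\rangle$. Then $\Psi=\Phi_\nu$ on $\mathcal K$, and

$$\nabla\Psi(Y)=C-R(x)=-\mathcal H\Delta .$$

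Let $\Xi\in\mathbb E$ satisfy $\|\Xi\|_{\mathcal H}^2\le\nu$. Since $\mathcal H\succeq\nu\mathcal D$, we have $\|\Xi\|\le1$. As $s_i\ge2$,

$$\sum_i(s_i\|\Xi_i\|_{s_i})^{s_i}\le\tau\sum_i\left(s_i^2\tau^{-2/s_i}\|\Xi_i\|_F^2\right)^{s_i/2}\le\tau\|\Xi\|^2\le\nu\|\Xi\|^2 .$$

Put $\psi(z)=\Psi(Y+z\Xi)$, so that $\psi''(z)=\langle\Xi,\nabla^2f(Y+z\Xi)\Xi\rangle+\nu\|\Xi\|^2$. Summing Lemma 1 over the blocks gives $\psi''(z)\le3\psi''(z')$ for $z,z'\in[0,1]$. Admissibility gives $\|\Xi\|_{\mathcal H}^2/\kappa\le\psi''(0)\le\|\Xi\|_{\mathcal H}^2$. By Taylor's formula,

$$\frac1{6\kappa}\|\Xi\|_{\mathcal H}^2\le\Psi(Y+\Xi)-\Psi(Y)+\langle\mathcal H\Delta,\Xi\rangle\le\frac32\|\Xi\|_{\mathcal H}^2. \tag{14}$$

The choice $\Xi=\theta\Delta$ is allowed because $\theta\eta\le1$. The upper bound in (14) then gives a decrease of at least $\nu\eta^2(\theta-\frac32\theta^2)\ge\frac12\nu\theta\eta^2$. This is (10).

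Now let $\eta\le1/(6\kappa)$, and write $\|\Xi\|_{\mathcal H}=\xi\sqrt\nu$. For $\xi\le1$, the lower bound in (14) gives

$$\Psi(Y+\Xi)-\Psi(Y)\ge\nu\left(\frac{\xi^2}{6\kappa}-\eta\xi\right)\ge-\frac32\kappa\nu\eta^2 .$$

The middle expression is nonnegative at $\xi=1$. By convexity, $\Psi(Y+\Xi)\ge\Psi(Y)$ whenever $\xi\ge1$. This proves (11). ∎

### C. Proof of Lemma 3

**Proof.** Let $P_\nu$ minimize $\Phi_\nu$ on $\mathcal K$, and put $\delta_\nu=\|P_\nu-V\|$ and $\delta=\delta_{\mu_t}$. Adding the inequalities $\Phi_\nu(P_\nu)\le\Phi_\nu(P_{\nu'})$ and $\Phi_{\nu'}(P_{\nu'})\le\Phi_{\nu'}(P_\nu)$ shows that $\delta_\nu$ is nonincreasing in $\nu$. We track the quantity

$$E=\frac{\Phi_\nu(Y)-\Phi_\nu(P_\nu)}\nu\ge\frac12\|Y-P_\nu\|^2 .$$

Initially $E\le1$, because $\Phi_\nu(V)=F(V)$ and $\Phi_\nu\ge-\mathcal J(x_0)$. Whenever $\eta\le1/(6\kappa)$, inequality (11) gives

$$E\le\tfrac32\kappa\eta^2\le\tfrac1{24},\qquad\|Y-P_\nu\|\le\tfrac12. \tag{15}$$

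Apart from the final one, there are three kinds of steps.

*Halvings.* There are at most $k_t$ of them. At each one, (15) gives $\|Y-V\|^2\ge\delta_\nu^2-\delta_\nu$. The new value of $E$ is

$$\frac2\nu\left[\Phi_\nu(Y)-\Phi_\nu(P_{\nu/2})\right]+\frac12\left(\delta_{\nu/2}^2-\|Y-V\|^2\right)\le2E+\frac12\left(\delta_{\nu/2}^2-\delta_\nu^2+\delta\right).$$

The squares telescope. Together, the halvings increase $E$ by at most $k_t(1+\delta)+\delta^2$.

*Moves with $\eta>1/(6\kappa)$.* By (10), each decreases $E$ by at least $1/(216\kappa^2)$, and no move increases $E$. Their number is at most $216\kappa^2(1+k_t(1+\delta)+\delta^2)$.

*Moves with $\eta\le1/(6\kappa)$.* These occur only after the last halving, and they have $\eta>1/(6\kappa T)$. By (10) and (15), each decreases $E$ by at least $\eta^2/6\ge E/(9\kappa)$. Before such a move,

$$\frac1{216\kappa^2T^2}<\frac{\eta^2}6\le E\le\frac1{24}.$$

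So their number is $O(\kappa\log(\kappa T))$.

The loop therefore terminates. At termination, (15) gives $\delta\le d_t+1/2$, and the stated bound follows. ∎

### D. Proof of Lemma 4

**Proof.** For $s\ge2$, the Clarkson–McCarthy inequality [24] states that

$$\left\|\frac{A+A'}2\right\|_s^s+\left\|\frac{A-A'}2\right\|_s^s\le\frac{\|A\|_s^s+\|A'\|_s^s}2 .$$

Since $U=U(x)$ minimizes $L(x,\cdot)$, it follows that

$$L(x,U)\le L\left(x,\frac{U+Y}2\right)\le\frac{L(x,U)+L(x,Y)}2-\frac{h(U-Y)}{\bar s2^{\bar s}} .$$

As $L(x,Y)-L(x,U)=F(Y)+\mathcal J(x)$, this is (12).

We also have $h(U(x))=\sum_i\|R(x)_i\|_{p_i}^{p_i}\le2\mathcal J(x)$ and $F(0)=0$. Let $\omega$ be the right side of (13). In both cases of the definition of $K$, we obtain $h(U(x)-Y_0)\le K\Gamma\omega$.

For a singular value $\sigma$ of block $i$ of $U(x)-Y_0$, put $w=\sigma^{s_i}/\tau$. These $N$ numbers have sum at most $\omega M/\alpha$. Each contributes $s_i^2w^{2/s_i}$ to $\|U(x)-Y_0\|^2$. For $w>0$, the logarithm of $s^2w^{2/s}$ is convex in $1/s$. Since $2\le s_i\le\bar s$, it follows that

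$$s_i^2w^{2/s_i}\le4w+\bar s^2w^{2/\bar s}.$$

Summing, and using concavity of $w^{2/\bar s}$ and $\omega\ge1$, we get

$$\alpha^3\|U(x)-Y_0\|^2\le\omega\left(4M\alpha^2+\bar s^2N^{1-2/\bar s}M^{2/\bar s}\alpha^{3-2/\bar s}\right).$$

By (8), each term in the parentheses is at most $1/2$. ∎

### E. Proof of Theorem 1

**Proof.** Let $x$ be the last least squares solution in iteration $t$, and write $\Psi=\Psi_{\mu_t}(x,\cdot)$. By (11) and the stopping rule,

$$\Psi(Y_t)-\min\Psi\le\frac{\mu_t}{24T^2}.$$

Put $\beta=1/(2T)$. The function $\Psi$ is $\mu_t$-strongly convex. Evaluating it at $(1-\beta)Y_t+\beta U'$ and dividing by $\beta$ gives

$$\Psi(Y_t)+(1-\beta)\frac{\mu_t}2\|U'-Y_t\|^2\le\Psi(U')+\frac{\mu_t}T\qquad\text{for all }U'\in\mathbb E. \tag{16}$$

Fix $U\in\mathbb E$, and take $U'=(1-\alpha)Y_{t-1}+\alpha U$. Define $\hat Y_t=Y_{t-1}+(Y_t-Y_{t-1})/\alpha$, so that $\hat Y_0=Y_0$. Then

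$$U'-Y_t=\alpha(U-\hat Y_t),\qquad U'-V_t=\alpha(U-\hat Y_{t-1}).$$

The function $L$ is convex in its second argument and affine in its first. Therefore

$$L(x,U')\le(1-\alpha)F(Y_{t-1})+L(x_t,U)-(1-\alpha)L(x_{t-1},U).$$

Set

$$a_t=\frac{F(Y_t)-L(x_t,U)}{\mu_t},\qquad b_t=\frac{\alpha^2}2\|U-\hat Y_t\|^2 .$$

Since $\mu_t=(1-\alpha)\mu_{t-1}$, inequality (16) yields

$$a_t+(1-\beta)b_t+\tfrac12d_t^2\le a_{t-1}+b_{t-1}+1/T .$$

By (9), $a_0\le\Gamma/\mu_0\le1/\alpha$ and $1\le1/(2\alpha)$. Summing gives, for $t\le T$,

$$a_t+b_t+\frac12\sum_{j=1}^td_j^2\le\frac3{2\alpha}+b_0+\frac12\max_{1\le j\le T}b_j. \tag{17}$$

First take $U=Y^*$. Then $a_t\ge0$, and (13) with $x=x^*$ gives $b_0\le1/(2\alpha)$. So (17) implies $\max_jb_j\le4/\alpha$, and its right side is at most $4/\alpha$. This proves claim 2. It also proves claim 1, because $\mu_t\le2\alpha\Gamma$. Moreover,

$$\|Y^*-Y_0\|\le\alpha^{-3/2},\qquad\|Y^*-\hat Y_t\|\le\sqrt8\,\alpha^{-3/2}. \tag{18}$$

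Next take $U=U(x_T)$, and let $g=\mathcal J(x_T)+F(Y_T)=\tau a_T$. By (4), $\mathcal J(x_T)+F(Y_0)\le g+\Gamma$. With $\omega=1+g/\Gamma$, inequality (13) gives $\|U-Y_0\|^2\le\omega/\alpha^3$. Together with (18), this yields

$$b_0\le\frac\omega{2\alpha},\qquad b_t\le\frac{(2+\sqrt8)^2\omega}{2\alpha}\le\frac{12\omega}\alpha .$$

Now (17) gives $a_T\le8\omega/\alpha$. Hence

$$g\le\frac\gamma2\left(1+\frac g\Gamma\right)\le\frac\gamma2+\frac g2,$$

which proves claim 3. ∎

### F. Proof of Theorem 2

**Proof.** Suppose that $k_t=O(\ell+d_t)$ and $\log(\kappa T)=O(\ell)$ in a run, for some $\ell\ge\log2$. By Lemma 3 and Theorem 1, the number of least squares steps in that run is

$$O\Big(\kappa^2\ell\sum_{t=1}^T(1+d_t^2)\Big)=O\big(\kappa^2\ell\,(T+1/\alpha)\big). \tag{19}$$

The main task is therefore to bound $k_t$.

*Part (a).* Implied constants in this part depend only on $p_0$. In each run $M$ and $\kappa$ are $O(1)$. By (8) and (9),

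$$T+1/\alpha=O\Big(N^{\frac{\bar s-2}{3\bar s-2}}\Big)=O\Big(N^{\frac{2-p_0}{2+p_0}}\Big).$$

For $Y\in\mathcal K$, put $\Xi=Y-Y^*$ and $\varphi(z)=F(Y^*+z\Xi)$. Since $\varphi'(0)=0$,

$$F(Y)-F(Y^*)=\int_0^1(1-z)\varphi''(z)\,dz .$$

Lemma 1 gives

$$\varphi''(z)\le3\varphi''(0)+\bar s^{\bar s}h(\Xi),\qquad\varphi''(0)\le3\varphi''(z)+\bar s^{\bar s}h(\Xi).$$

Also, (12) with $x=x^*$ gives $h(\Xi)=O(F(Y)-F(Y^*))$. Thus $F(Y)-F(Y^*)$ is bounded above and below by positive constant multiples of

$$\mathcal G(\Xi)=\langle\Xi,\nabla^2f(Y^*)\Xi\rangle+h(\Xi).$$

This is a matrix version of the refinement estimate in [14].

The function $\mathcal G$ is convex and even, and $\mathcal G(a\Xi)\le3^{\bar s}\mathcal G(\Xi)$ for $0\le a\le3$. The difference $V_t-Y^*$ is $3-2\alpha$ times a convex combination of $Y_{t-1}-Y^*$ and $Y^*-Y_{t-2}$. Claim 1 of Theorem 1 therefore gives $F(V_t)-F(Y^*)=O(\Gamma)$.

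If $x_0$ denotes the input of the current run, then (4) gives $\mathcal J(x_0)+F(V_t)=O(\Gamma)$. Since $\mu_t\ge\tau=\alpha\Gamma/32$, we get $k_t=O(\log(2N))$. So (19) applies with $\ell=\log(2N)$. By claim 3 of Theorem 1, each restart has a valid input, and $\lceil\log_2(1/\epsilon)\rceil$ runs suffice.

Finally, (12) with $Y=Y^*$ shows that $U(x)\to Y^*$ linearly along the outputs. The same holds for $R(x)=\nabla f(U(x))$, because $\nabla f$ is locally Lipschitz.

*Part (b).* Implied constants are now absolute. Let $\tilde{\mathcal J}$ be the objective with the modified exponents $\tilde p_i$. The symbols $f$, $F$ and $s_i$ refer to this problem.

We first check the accuracy. If $\mathcal J(x)\le1/2$, then all singular values of the blocks of $R(x)$ are at most one, and so $\tilde{\mathcal J}(x)\le\mathcal J(x)$. Hence $\Gamma=1/2$ is a valid input, and $\min\tilde{\mathcal J}\le\mathcal J^*$.

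In the other direction, apply the inequality

$$\frac{z^{p_i}}{p_i}\le\frac{z^{\tilde p_i}}{\tilde p_i}+\frac1{p_i}-\frac1{\tilde p_i}\qquad(z\ge0)$$

to $z=N\sigma$ for each singular value $\sigma$. Dividing by $N^{p_i}$ and summing gives $\mathcal J\le N^\vartheta\tilde{\mathcal J}+\vartheta$. We have $N^\vartheta\le1+\epsilon/4$ and $\vartheta\le\epsilon/8$. By Theorem 1,

$$\mathcal J(x_T)\le\left(1+\frac\epsilon4\right)\left(\mathcal J^*+\frac\epsilon8\right)+\frac\epsilon8\le\mathcal J^*+\frac\epsilon2 .$$

Thus $x_T$ is $\epsilon$-accurate.

We now count the steps. Here $\kappa=1$ and $M=128/\epsilon\le16\bar s$. Since $\bar s^{1/\bar s}$ is bounded, (8) and (9) give

$$1/\alpha=O(N^{1/3}\bar s^{2/3}),\qquad T=O\big(N^{1/3}\bar s^{2/3}\log(1/\epsilon)\big). \tag{20}$$

Young's inequality, applied to $2^{1/s_i}R(x_0)_i$ and $2^{-1/s_i}Y_i$, gives

$$\langle R(x_0),Y\rangle\le\tfrac12f(Y)+2\tilde{\mathcal J}(x_0).$$

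By Theorem 1, $F(Y_t)\le8\Gamma=4$. Hence $f(Y_t)\le2F(Y_t)+4\tilde{\mathcal J}(x_0)\le10$. Every block therefore satisfies

$$\|(Y_t)_i\|_{s_i}\le(10\bar s)^{1/s_i},\qquad\|(V_t-Y_t)_i\|_{s_i}\le\|(V_t-Y_t)_i\|_F\le\frac{\tau^{1/s_i}d_t}{s_i}.$$

As $\tau\le1$, it follows that

$$\|(V_t)_i\|_{s_i}^{s_i}\le10\bar s\,(1+d_t/s_i)^{s_i}\le10\bar s\,e^{d_t}.$$

There are at most $N$ blocks. Another application of Young's inequality gives

$$\tilde{\mathcal J}(x_0)+F(V_t)\le2\tilde{\mathcal J}(x_0)+2f(V_t)\le11N\bar s\,e^{d_t}.$$

Since $\mu_t\ge\tau=\alpha\epsilon/128$, we obtain $k_t=O(\log(N/\epsilon)+d_t)$. Apply (19) with $\ell=\log(N/\epsilon)$, and insert (20) and $\bar s=O(\epsilon^{-1}\log(2N))$. ∎

### G. Proof of Corollary 1

**Proof.** Let $x_0$ minimize $\|R(x)\|_F$, which takes one least squares step. Then

$$\mathcal J(x_0)\le\sqrt N\|R(x_0)\|_F\le\sqrt N\|R(x^*)\|_F\le\sqrt N\mathcal J^* .$$

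If $\mathcal J(x_0)=0$, we are done. Otherwise, one application of Theorem 2(b) with accuracy $1/2$ turns an objective value $v$ into a value at most $\mathcal J^*+v/2$. It costs $O(N^{1/3}\log^{5/3}(2N))$ steps. After $\lceil\log_2N\rceil$ applications, the value is at most $3\mathcal J^*$. A final application with accuracy $\epsilon/3$ completes the proof. ∎
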